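# RICO: How many Clustering Features does k-means need?

Claude

*Autonomous unpublished manuscript*

BIRCH and BICO summarize a data stream by merging points into groups and storing one Clustering Feature per group: its size, its sum and its sum of squares. For BICO, $O(k\log n\cdot\varepsilon^{-(d+2)})$ features form a $(k,\varepsilon)$-coreset if the dimension $d$ is constant. We determine the optimal number of features as a function of $k$, $d$ and $\varepsilon$, up to a constant factor in the exponent.

We give a randomized one-pass algorithm, called RICO, that never splits a group and keeps $k^{O(1/\varepsilon^2)}$ features, whatever the dimension, the length and the spread of the stream. Its summary preserves the cost of every assignment of the points to $k$ centers up to a factor $1\pm\varepsilon$.

In high dimension, $k^{\Omega(1/\varepsilon^2)}$ features are necessary for a coreset, even offline. In a stream, that many are necessary just to ensure that some $(1+\varepsilon)$-approximate clustering leaves the groups intact.

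## 1 Introduction

A natural way to cluster a large data set is to first collect the points in small groups and then cluster the groups. BIRCH [18] does this in one pass and represents each group by a *Clustering Feature* (CF). Groups can be merged but never split, so an early mistake is permanent. BIRCH has no quality guarantee.

Fichtenberger, Gillé, Schmidt, Schwiegelshohn and Sohler [9] showed that the approach can be made provably accurate. Their algorithm BICO maintains $O(k\log n\cdot\varepsilon^{-(d+2)})$ CFs that form a coreset for k-means. The theorem is for constant $d$, while their experiments reach $d=128$. Their guarantee rests on moving points only a short distance, and an argument of this kind can avoid neither the factor $\log n$ nor the exponential dependence on $d$. We ask whether these factors belong to the argument or to Clustering Features themselves.

**Related Work.** Offline, dimension-free summaries made of CFs were constructed by Feldman, Schmidt and Sohler [8] and, with size $k^{O(1/\varepsilon^2)}$, by Barger and Feldman [2]. Cohen-Addad, Saulpic and Schwiegelshohn [5] give offline summaries that preserve the cost of all partitions. These constructions recluster stored points. Under merge & reduce, their accuracy has to be $\varepsilon/\log n$, which puts $\log n$ into the exponent. With $k^{O(1)}\log n$ space, the streaming algorithm in [2] is an $O(\log n)$-approximation.

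Kappmeier, Schmidt and Schmidt [12] run BICO after a singular value decomposition. One can also run it after the random projection of Makarychev, Makarychev and Razenshteyn [13]. This keeps the factor $\log n$ and loses logarithms in the exponent. Moreover, [13] concerns clusters with their own optimal centers, whereas a coreset has to handle prescribed centers. Clustering by irrevocable merges was studied, with constant approximation factors, for k-center [3] and facility location [10].

Sampling gives much smaller coresets, and these can be maintained in $\tilde O(dk/\varepsilon^4)$ words [6]. A sample, however, does not tell which of the discarded points belong together. A set of CFs does: it is a clustering of the whole input, and every cost it reports is the exact cost of a partition. An experimental comparison of the two approaches is given in [17].

**Our Contribution.** Let

$$\tau=\varepsilon^{-2}\log k,\qquad F=k\cdot\Big(2+\frac{\tau}{\min\{d,\tau\}}\Big)^{\min\{d,\tau\}}.$$

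We show that $F^{O(1)}$ CFs suffice in one pass (Theorem 11) and that $F^{\Omega(1)}$ are necessary even offline (Theorem 5). So the optimal number does not depend on $n$. It grows exponentially with $d$ until $d\approx\varepsilon^{-2}\log k$ and stays at $k^{\Theta(1/\varepsilon^2)}$ from there on. To our knowledge, RICO is the first one-pass merging algorithm whose coreset size is independent of both $n$ and $d$.

The upper bound has three ingredients.

* Groups may be as wide as optimal clusters, provided that they are formed by unbiased random rounding. Alon and Klartag [1] use such rounding to compress inner products. Their number of bits per point has the form of $\log F$, with the number of points in place of $k$.
* Only boundedly many distance scales need this treatment. At all other scales, points can be attached to a nearby marker, even though their total cost is not small. This removes $\log n$. Our markers follow Fotakis' replacement rule [10], our counters are those of Misra and Gries [14], and the growing threshold comes from [4, 9, 18].
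* Any partition that preserves all assignment costs in a random projection to $O(\varepsilon^{-2}\log k)$ dimensions also preserves them in the original space.

## 2 Preliminaries

**The k-means problem.** Let $P$ be a multiset of $n$ points in $\mathbb R^d$, and let $k\ge2$. Logarithms are binary. An *assignment* is a map $a:P\to\mathbb R^d$ with at most $k$ values, and $\operatorname{cost}(P,a)=\sum_{x\in P}\|x-a(x)\|^2$. For a set $C$ of at most $k$ centers, $\operatorname{cost}(P,C)$ is the cost of assigning each point to its nearest center. The minimum cost is $OPT$. We write $\mu(G)$ for the centroid of $G$.

**Fact 1.** *For every finite $G$ and every $c$, $\ \sum_{x\in G}\|x-c\|^2=\sum_{x\in G}\|x-\mu(G)\|^2+|G|\,\|\mu(G)-c\|^2$.*

**BIRCH.** The CF of $G$ is $(|G|,\sum_{x\in G}x,\sum_{x\in G}\|x\|^2)$. Merging two groups adds their CFs. The summarizing stages of BIRCH and BICO both fit the following definition.

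**Definition 2.** *A* merging algorithm *maintains a partition of the points read so far. Each new point enters as a group of its own, and the partition otherwise changes only by merging groups.*

The stream is fixed before any random choices are made. Our lower bound allows unlimited additional memory and time. For the upper bound, we count real numbers and arithmetic operations, including rounding.

**Coresets.** For a partition $\mathcal G$ of $P$, let $\mu(x)$ be the centroid of the group of $x$, and let $\Phi=\sum_x\|x-\mu(x)\|^2$. The CFs determine

$$\operatorname{cost}(\mathcal G,C)=\Phi+\sum_{G\in\mathcal G}|G|\min_{c\in C}\|\mu(G)-c\|^2 .$$

By Fact 1, this is the cost of the best assignment to $C$ that splits no group. For any assignment $a$, put $\operatorname{err}(a)=\sum_x\langle x-\mu(x),a(x)\rangle$. Expanding the squares gives

$$\Phi+\sum_x\|\mu(x)-a(x)\|^2=\operatorname{cost}(P,a)+2\operatorname{err}(a).\tag{1}$$

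**Definition 3.** *$\mathcal G$ is a* $(k,\varepsilon)$-coreset *if $|\operatorname{cost}(\mathcal G,C)-\operatorname{cost}(P,C)|\le\varepsilon\operatorname{cost}(P,C)$ for all $C$ with $|C|\le k$. It is* $\varepsilon$-regular *if $2|\operatorname{err}(a)|\le\varepsilon\operatorname{cost}(P,a)$ for all assignments $a$.*

The constant $\Phi$ is an *offset* in the sense of [8]. Regularity is close to the notion in [5] and is named after [11]. An $\varepsilon$-regular partition is a $(k,\varepsilon)$-coreset: apply (1) to the nearest-center assignment and use $\operatorname{cost}(\mathcal G,C)\ge\operatorname{cost}(P,C)$.

**Random projections.** Part (a) below follows from Bernstein's inequality, and part (b) from [7, Theorem II.13].

**Fact 4.** *Let $\Pi\in\mathbb R^{t\times d}$ have independent $N(0,1/t)$ entries, and let $H=\Pi^T\Pi-I$.*

*(a) For $K\le 2^t$ pairs of unit vectors $v_i,v_i'$, we have $\mathbb E\max_i\langle v_i,Hv_i'\rangle^2=O(\log(2K)/t)$.*

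*(b) For a fixed subspace of dimension at most $t/16$, with probability at least $1-e^{-t/32}$ all its vectors satisfy $\|\Pi v\|\ge\|v\|/2$.*

## 3 RICO: Combining BIRCH and Randomized Rounding

We begin with what no choice of groups can achieve. Merging points on a sphere pulls them inward, and this hides part of what they gain from choosing among $k$ centers.

**Theorem 5.** *Let $k,d\ge2$ and $0<\varepsilon\le1/100$.*

*(a) There is a finite $P\subset\mathbb R^d$ for which every partition that is a $(k,\varepsilon)$-coreset has $F^{\Omega(1)}$ groups. This remains true if $\Phi$ may be replaced by any other offset.*

*(b) Let $d\ge\tau$. There is an $m=k^{\Omega(1/\varepsilon^2)}$ such that every merging algorithm with at most $m$ groups fails on some stream in the following sense. With probability at least $9/10$, every assignment that splits no final group costs more than $(1+\varepsilon)OPT$.*

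*Proof.* Let $b_0=\lfloor\log k\rfloor$, $h=\min\{d,\lfloor b_0/(100\varepsilon^2)\rfloor\}$ and $b=\min\{b_0,h\}$. Then $h\ge2$ and $h=\Theta(\min\{d,\tau\})$.

We let $P$ be the uniform probability measure $\sigma$ on the unit sphere of $\mathbb R^h$. To obtain a finite input, cut the sphere into pieces of equal measure and diameter at most $\zeta$, and take one point from each. A partition of these points induces a partition of the sphere, and the normalized costs below change by $O(\zeta)$. We take $\zeta$ much smaller than $\varepsilon$.

Consider a group of measure $p>0$ whose centroid $\mu$ has norm $r$. A coordinate $u$ of a random point has density proportional to $(1-u^2)^{(h-3)/2}$. The substitution $u'=(u-r)/(1-ru)$ shows that

$$\int(1-\langle x,\mu\rangle)^{-(h-1)}\,d\sigma(x)=(1-r^2)^{-(h-1)/2}.$$

By Jensen's inequality, the group alone contributes at least $p(1-r^2)^{-(h-1)}$. Hence $1-r^2\ge p^{2/(h-1)}$. For at most $m$ groups, convexity gives

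$$\sum_Gp_G(1-r_G^2)\ge\beta:=m^{-2/(h-1)}.$$

Let $C$ be a uniformly random rotation of $\{\pm1/\sqrt b\}^b\times\{0\}^{h-b}$. It consists of at most $k$ unit vectors. Put $\gamma=\sqrt b\int|x_1|\,d\sigma$. Since $\int x_1^2\,d\sigma=1/h$ and $\int x_1^4\,d\sigma\le3/h^2$, Hölder's inequality gives $\gamma\ge\sqrt{b/(3h)}$. For every rotation,

$$\operatorname{cost}(P,C)=2-2\gamma,\qquad\operatorname{cost}(\mathcal G,C)=2-2g,\qquad\text{where } g=\sum_Gp_G\max_{c\in C}\langle\mu(G),c\rangle\ge0 .$$

By rotation invariance,

$$\mathbb E g=\gamma\sum_Gp_Gr_G\le\gamma\sqrt{1-\beta}.\tag{2}$$

(a) By (2), some $C$ has $\operatorname{cost}(\mathcal G,C)-\operatorname{cost}(P,C)\ge\gamma\beta$. The single center $0$ forces the offset to be within $\varepsilon$ of $\Phi$. So a coreset has $\gamma\beta\le3\varepsilon+O(\zeta)\le4\varepsilon$, which implies

$$m\ge\Big(\frac{b}{48h\varepsilon^2}\Big)^{(h-1)/4}.$$

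The base is at least $2$. If $b=b_0$, this gives $\log m=\Omega(h\log(2+\tau/h))$. If $b=h$, it gives $\log m=\Omega(h\log(1/\varepsilon))$, and in this case $h\log(2+\tau/h)=O(h\log(1/\varepsilon)+\log k)$.

An input of $k$ distinct points needs $k$ groups. With fewer, placing centers at the centroids forces a positive offset, and then the query $C=P$ is answered incorrectly. The worse of the two inputs proves (a).

(b) Here $b=b_0$ and $\gamma>5\varepsilon$. Let $m=e^{(h-1)/800}$, so that $1-\beta\le1/400$. The stream starts with $P$. Let $\mathcal G$ be the partition at that time. It is independent of $C$. By (2) and Markov's inequality, $g\le\gamma/2$ with probability at least $9/10$, and then $\operatorname{cost}(\mathcal G,C)>\operatorname{cost}(P,C)+5\varepsilon$.

The stream continues with weight $w$ at each point of $C$ and at each of $k-|C|$ distinct points of norm greater than $3$. Thus $OPT\le\operatorname{cost}(P,C)\le2$. As $w\to\infty$, any assignment of cost at most $3$ has a center within $o(1)$ of each of these $k$ locations. If it splits no final group, it splits no group of $\mathcal G$. It therefore costs at least $\operatorname{cost}(\mathcal G,C)-o(1)>(1+\varepsilon)OPT$. Averaging over $C$ yields a fixed stream. ∎

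**The basic algorithm.** From now on $\varepsilon$ is below a small absolute constant, and $t=\lceil c\,\varepsilon^{-2}\log k\rceil$ for a large absolute constant $c$. In the rest of this section the points lie in $\mathbb R^D$ with $D\le t$. Set

$$\kappa=\big\lceil(700\sqrt{t/D})^D\big\rceil,\qquad M=\lceil2000\,k^3\kappa^2t/\varepsilon^3\rceil .$$

RICO works in phases. A phase has a *threshold* $T$ and a *budget* $B=MT$. It receives a sequence of *items*. An item is an existing group, viewed as its centroid $y$ with its size $w$ as weight. The phase uses the following objects.

* The *scales* are the numbers $s=2^{-i}\sqrt T$ for $i\ge0$. The *cells* of scale $s$ are the half-open cubes of the grid with side length $s/(32\sqrt t)$. They have diameter at most $s/32$. By comparing volumes, at most $\kappa$ of them meet a ball of radius $4s$.
* A *marker* $(q,R)$ consists of a point $q$ and a scale $R$, its radius. It owns one group, which may be empty. It *covers* $y$ at scale $s$ if $R\le s$ and $\|y-q\|\le s$. We let $\operatorname{scale}(y)$ be the smallest scale at which $y$ is covered, or $\sqrt T$ if there is none.
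* A marker $(q,R)$ *closes* a cell $Z$ of scale $s$ if $R\le s/4$ and $\operatorname{dist}(q,Z)\le s/5$.
* Each cell has a counter, initially zero. Only positive counters are stored.
* To test a scale $s$, we greedily pick a maximal set of markers with radii at most $s$ and pairwise distances greater than $2s$. The scale is *crowded* if this set has more than $2k\kappa$ elements.

**Algorithm 1:** Inserting an item with centroid $y$ and weight $w$

```
 1  s := scale(y);  Z := the cell of scale s that contains y
 2  if count(Z) + w·s² ≥ T then
 3      create the marker (y, s/4)
 4      for every marker (q,R) with R ≥ s/2 and ||y − q|| ≤ R/2 do
 5          merge its group into that of the new marker and delete (q,R)
 6      discard the counters of all cells closed by the new marker
 7      goto line 1
 8  count(Z) := count(Z) + w·s²
 9  if M+1 counters are positive then subtract the smallest from each
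10  if s is crowded then                                      (round)
11      draw a corner v of Z with independent coordinates and mean y
12      merge the item into the group with key (s,v), opening it if needed
13  else                                                      (attach)
14      merge the item into the group of a marker covering y at scale s
```

The *scale of an item* is the value of $s$ in line 8. It satisfies $ws^2<T$, so $s<\sqrt T$ and the item is covered at scale $s$. The *reference point* of a group is its corner or the position of its current marker.

The phase keeps track of its *load*

$$\Psi=\Phi_{\rm att}+V+S+T\cdot(L+\text{number of markers}),$$

where

* $\Phi_{\rm att}$ is the sum of $w\|y-y'\|^2$ over the attached items, with $y'$ the centroid of the item's current group;
* $V$ is the sum of $ws^2$ over the rounded items;
* $S$ is the total amount subtracted from all counters in line 9;
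* $L$ is the number of scales at which an item has been rounded.

An insertion is first simulated. It is *accepted* and carried out only if it leaves $\Psi\le B$. The markers, the counters and the load do not depend on the corners drawn in the current phase.

Lemmas 6, 7(a) and 8 hold after every insertion that starts with $\Psi\le B$, including a simulated one that is rejected. Put $T'=4k\kappa^2T$.

**Lemma 6.**

*(a) If $(q,R)$ has been a marker, then at all later times of the phase its group belongs to a marker of radius at most $R$ within distance $R$ of $q$.*

*(b) Once a cell has been closed, it is never selected in line 1 again. In particular, its counter stays zero.*

*(c) Line 8 adds at most $2T$ in total to any one cell.*

*(d) Let $W$ denote the centroid of an item minus the reference point of its group. For every $\lambda>0$, the sum of $w\|W\|$ over the attached items with $\|W\|\ge\lambda$ is at most $8T'/\lambda$.*

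*Proof.* (a) Each replacement in line 5 moves the marker by at most half its radius and at least halves the radius.

(b) By (a), every point of the cell stays within $s/32+s/5+s/4<s/2$ of a marker of radius at most $s/4$.

(c) After the last addition the counter is below $T$. Before that, line 9 has taken at most $B/(M+1)\le T$ from it.

(d) Consider the last time an item is attached at scale $s$. By (a), all items of scale $s$ so far lie within $2s$ of a marker of radius at most $s$. They thus lie within $4s$ of one of the at most $2k\kappa$ markers picked in the test, and occupy at most $2k\kappa^2$ cells. By (c), the attached items of scale $s$ have total weight at most $T'/s^2$. By (a), they have $\|W\|\le2s$. The sum is therefore at most $\sum_{s\ge\lambda/2}2T'/s\le8T'/\lambda$. ∎

We now bound the error of one phase. For a point $x$ in an inserted item, let $y(x)$ be the centroid of the item and $y'(x)$ the centroid of its current group. The point inherits $s_x$ and $W_x$ from its item. An assignment $a$ may send points of the same item to different centers. Put $Y=\sum_x\|y(x)-a(x)\|^2$, and split

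$$\sum_x\langle y(x)-y'(x),a(x)\rangle=E_{\rm att}(a)+E_{\rm rnd}(a)$$

into the contributions of attached and rounded items.

**Lemma 7.**

*(a) For all $a$ and all $0<\eta\le1/4$, we have $|E_{\rm att}(a)|\le16\eta Y+16k^2T'/\eta$.*

*(b) Fix the sequence of items offered to the phase, and consider the accepted ones. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma=O(\varepsilon\sqrt B)$ such that, for all $a$,*

$$|E_{\rm att}(a)|+|E_{\rm rnd}(a)|\le\Gamma\cdot(\sqrt Y+\sqrt B).$$

*Proof.* All points of a group $G$ share their reference point, so $G$ contributes

$$\frac1{|G|}\sum_{x,x'\in G}\langle W_x,u\rangle,\qquad\text{where }u=a(x)-a(x').\tag{3}$$

The vector $u$ takes at most $k^2$ values. With $\delta_x=\|y(x)-a(x)\|$, it satisfies

$$\|u\|\le\delta_x+\delta_{x'}+\|W_x\|+\|W_{x'}\|.\tag{4}$$

(a) Suppose that $\|W_x\|$ and $\|W_{x'}\|$ are both at most $\eta\|u\|$. Then (4) gives $\|u\|\le2(\delta_x+\delta_{x'})$, so $|\langle W_x,u\rangle|\le8\eta(\delta_x^2+\delta_{x'}^2)$. Such pairs contribute at most $16\eta Y$.

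Charge every other pair to the point with the longer vector $W$. For a fixed $u\ne0$, Lemma 6(d) bounds the contribution of these pairs by $2\|u\|\cdot8T'/(\eta\|u\|)$. Summing over $u$ proves (a).

(b) Since $k^2T'\le\varepsilon^2B$, part (a) with $\eta=\varepsilon\sqrt B/(4\sqrt Y+4\sqrt B)$ gives

$$|E_{\rm att}(a)|\le68\,\varepsilon\sqrt B\,(\sqrt Y+\sqrt B).$$

For the rounded points, define

$$\Xi=\sup_{\|\theta\|=1}\ \sum_x\big(|\langle W_x,\theta\rangle|-2\varepsilon s_x\big)_+^2 .$$

Let $\xi_x$ be the largest value of $(|\langle W_x,\theta\rangle|-2\varepsilon s_x)_+$ over the at most $k^2$ directions $\theta$ of the vectors $u$. Then $\sum_x\xi_x^2\le k^2\Xi$ and $|\langle W_x,u\rangle|\le(2\varepsilon s_x+\xi_x)\|u\|$. We apply Cauchy–Schwarz to (3) and use (4), $\|W_x\|\le s_x/32$ and $V\le B$. This yields

$$|E_{\rm rnd}(a)|\le\big(2\varepsilon\sqrt B+k\sqrt\Xi\big)\big(2\sqrt Y+\sqrt B\big).$$

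It remains to show that $\mathbb E\Xi=O(\varepsilon^2B/k^2)$.

The item sequence determines which items are accepted and rounded, and at which scales. Their vectors $W$ are therefore independent. Let $\mathcal N$ be an $\varepsilon$-net of the unit sphere with $|\mathcal N|\le(3/\varepsilon)^t$. Then $\Xi\le\max_{\theta\in\mathcal N}\Xi_\theta$, where $\Xi_\theta$ is the sum of $w(|\langle W,\theta\rangle|-\varepsilon s)_+^2$ over the rounded items.

Hoeffding's inequality gives $\Pr[|\langle W,\theta\rangle|>\lambda s]\le2e^{-\lambda^2t}$. Integrating,

$$\mathbb E\Xi_\theta\le2Ve^{-\varepsilon^2t}/t\le2\varepsilon^2B/k^2 .$$

The summands of $\Xi_\theta$ lie in $[0,T]$, so $\mathbb E\exp(\Xi_\theta/T)\le\exp(2\,\mathbb E\Xi_\theta/T)$. Summing over $\mathcal N$ and applying Jensen's inequality, we get

$$\mathbb E\Xi\le4\varepsilon^2B/k^2+Tt\ln(3/\varepsilon)\le5\varepsilon^2B/k^2.\qquad∎$$

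The next lemma shows that an insertion is rejected only if the optimal cost has caught up with the budget.

**Lemma 8.** *Let $X$ be the optimal k-means cost of the weighted items inserted in the phase. Then $\Psi\le3000X+B/2$.*

*Proof.* Let $A$ be an optimal set of centers for the items. We bound the terms of $\Psi$ in turn.

*Witnesses.* Call a marker *lasting* if it is present at the end of the insertion that creates it. Each insertion creates at most one lasting marker, because each new marker at $y$ deletes the previous one. The *witnesses* of a marker created from a cell $Z$ are the items counted in $Z$ and the item being inserted. A cell is closed by the marker it creates, so every item witnesses at most two lasting markers.

The witnesses of $(q,R)$ lie within $R/8$ of $q$ and have total weight at least $T/(16R^2)$. If $\operatorname{dist}(q,A)\ge R/4$, their distance from $A$ is at least $\operatorname{dist}(q,A)/2$. Hence

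$$T\sum_{\substack{(q,R)\text{ lasting}\\ \operatorname{dist}(q,A)\ge R/4}}\frac{\operatorname{dist}(q,A)^2}{R^2}\le128X.\tag{5}$$

*Markers.* By (5), at most $2048X/T$ present markers have $\operatorname{dist}(q,A)\ge R/4$. Suppose that two present markers $(q',R')$ and $(q,R)$, created in this order, are within $R'/4$ and $R/4$ of the same center. Then $\|q-q'\|\le\max\{R,R'\}/2$. When the second was created, we had $4R=\operatorname{scale}(q)\le\max\{R,R'\}$. So $R\le R'/4$, and line 5 deleted the first, a contradiction. There are thus at most $k+2048X/T$ markers.

*The term $L$.* When a scale $s$ is crowded, at least $k\kappa$ lasting markers satisfy $R\le s<\operatorname{dist}(q,A)$. One marker satisfies this for at most $\operatorname{dist}(q,A)^2/R^2$ scales. By (5), $k\kappa LT\le128X$.

*The term $V$.* Call a cell of scale $s$ *near* if it is within $s/8$ of $A$, and *far* otherwise. Line 8 adds at most $64X$ to the far cells in total. Each scale has at most $k\kappa$ near cells. By Lemma 6(c), $V\le64X+2k\kappa LT\le320X$.

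*The term $S$.* Suppose that cells $Z$ and $Z'$ of scales $s$ and $s'\le s/32$ have positive counters and are near the same center. By Lemma 6(a), there is a marker of radius at most $s'$ within $2s'$ of $Z'$. Its distance from $Z$ is at most $(2+\frac1{32}+\frac18)s'+s/8<s/5$. So it closes $Z$, contradicting Lemma 6(b).

Hence at most $5k\kappa\le M/2$ near cells have positive counters at any time. At least half of every subtraction is taken from far cells, and $S\le128X$.

*The term $\Phi_{\rm att}$.* Assign each item to its nearest center in $A$, so that $Y=X$. Identity (1) for the attached items and Lemma 7(a) with $\eta=1/4$ give $\Phi_{\rm att}\le9X+128k^2T'$.

Adding up, $\Psi\le3000X+kT+128k^2T'\le3000X+B/2$. ∎

**The Rebuilding Algorithm.** At the start, RICO only merges identical points. Once it has seen $k+1$ distinct points, with minimum distance $\delta$, it starts the first phase with $B_1=\delta^2/2\le OPT$ and inserts these groups as items. From then on, a rejected insertion triggers Algorithm 2. The next point is read only when all groups have been accepted.

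**Algorithm 2:** Rebuilding after a rejected insertion

```
1  T := 2^15 · T
2  keep all groups, including those not yet inserted
3  forget all markers, counters and keys, and reset the load
4  insert the groups one by one with Algorithm 1
5  if an insertion is rejected then goto line 1
```

**Theorem 9.** *On every stream $P$ in $\mathbb R^D$ with $D\le t$, RICO keeps at most $2\kappa M^2$ groups. With probability at least $19/20$, its final partition is $O(\varepsilon)$-regular.*

*Proof.* Since $\Psi\le MT$, there are at most $M$ markers, and $L\le M$. By Lemma 6(a), the corner in a key $(s,v)$ lies within $3s$ of a present marker. So there are at most $M+\kappa M^2$ groups before a new point is read. Reading it adds one group, and rebuilding adds none.

Let $B_i=2^{15(i-1)}B_1$ be the budget of phase $i$. By Fact 1, this phase increases $\Phi$ by

$$\sum_x\|y(x)-y'(x)\|^2\le\Phi_{\rm att}+V\le B_i .$$

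The items of phase $i$ therefore have optimal cost $X\le2\,OPT+2B_i/(2^{15}-1)$. If the phase ends with a rejection, Lemma 8 gives $X\ge B_i/6000$, and hence $B_i\le20000\,OPT$. So rebuilding terminates. Every phase that occurs has $B_i=O(OPT)$, and $\Phi=O(OPT)$ at all times, for all outcomes of the random choices.

The vector $x-\mu(x)$ is the sum of the vectors $y(x)-y'(x)$ over the phases in which $x$ belongs to an accepted item. In each phase, $Y\le2\operatorname{cost}(P,a)+2\Phi=O(\operatorname{cost}(P,a))$. Lemma 7(b) now gives, for all $a$ at once,

$$|\operatorname{err}(a)|\le O\big(\sqrt{\operatorname{cost}(P,a)}\big)\sum_i\Gamma_i ,$$

where $\Gamma_i=0$ if phase $i$ does not occur.

Conditioned on the earlier phases, the items offered to phase $i$ are fixed. Thus $\mathbb E\Gamma_i=O(\varepsilon\sqrt{B_i})$. The budgets form a fixed geometric sequence, so $\mathbb E\sum_i\Gamma_i=O(\varepsilon\sqrt{OPT})$. Markov's inequality and $OPT\le\operatorname{cost}(P,a)$ finish the proof. ∎

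## 4 Removing the Dimension

If $d>t$, RICO draws $\Pi$ as in Fact 4 and runs Algorithms 1 and 2 on the points $\Pi x$. For every group it also stores the CF of the original points. The resulting partition depends on $\Pi$, so we need a statement about all partitions at once.

The main step is inequality (7) below. It is a weighted relative of the low $M^*$-estimate [15], and we prove it with Maurey's sampling argument [16].

**Lemma 10.** *Let $\varepsilon\le1/14$, $t\ge c\,\varepsilon^{-2}\log k$ and $OPT>0$. With probability at least $19/20$, every partition that is $\varepsilon$-regular for $\Pi P$ is $O(\varepsilon)$-regular for $P$.*

*Proof.* Let $A$ be an optimal set of centers for $P$, and let $U=\{b-b':b,b'\in A\}$. Let $e_x$ be $x$ minus its nearest center in $A$. For every $b\in A$ we can write $x-b=e_x+u_x$ with

$$u_x\in U,\qquad\|e_x\|\le\|x-b\|,\qquad\|u_x\|\le2\|x-b\|.$$

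*Step 1: distances to $A$.* Let $\eta_x$ be the maximum of $|\langle e_x,Hu\rangle|/\|u\|$ over the nonzero $u\in U\cup\{e_x\}$. By Fact 4(a) and Markov's inequality, if $c$ is large, then with probability at least $0.98$

$$\sum_x\eta_x^2\le\varepsilon^2OPT\qquad\text{and}\qquad|\langle u,Hu\rangle|\le\varepsilon\|u\|^2\ \text{ for all }u\in U.$$

Expanding $\langle e_x+u_x,H(e_x+u_x)\rangle$ then gives, for all $x\in P$ and $b\in A$,

$$\big|\,\|\Pi(x-b)\|^2-\|x-b\|^2\big|\le5\eta_x\|x-b\|+4\varepsilon\|x-b\|^2\le7\varepsilon\|x-b\|^2+3\eta_x^2/\varepsilon.\tag{6}$$

*Step 2: signed sums.* Define a distribution $\pi$ on vectors. With probability $1/2$ it returns $e_x$, with $x$ drawn proportionally to $\|e_x\|^2$. Otherwise it returns a uniform element of $U$.

Let $J=\lceil\varepsilon^{-2}\rceil$. Call a $J$-tuple of vectors *bad* if its span contains a $v$ with $\|\Pi v\|<\|v\|/2$. By Fact 4(b) and Markov's inequality, with probability at least $0.99$ the bad tuples have $\pi^J$-measure at most $100e^{-t/32}\le\frac12(2k^2)^{-J}$. Fix a $\Pi$ with this property and those of Step 1.

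We claim that for all $b\in A$ and all $\varphi\in[-1,1]^P$, the vector $z=\sum_x\varphi_x(x-b)$ and the number $\nu=\sum_x|\varphi_x|$ satisfy

$$\|z\|^2=O\Big(\|\Pi z\|^2+\nu\Big[\frac{\varepsilon^2OPT}{k^2}+\sum_x|\varphi_x|\big(\varepsilon^2\|x-b\|^2+\eta_x^2\big)\Big]\Big).\tag{7}$$

Write $z$ as the sum of the terms $\varphi_xe_x$ and $\varphi_xu_x$. First set aside the terms $\varphi_xe_x$ with $\|\Pi e_x\|>2\|e_x\|$. For these, $3\|e_x\|^2<\|\Pi e_x\|^2-\|e_x\|^2\le\eta_x\|e_x\|$, so $\|e_x\|$ and $\|\Pi e_x\|$ are both at most $\eta_x$. Their sum and its projection thus have squared norm at most $\nu\sum_x|\varphi_x|\eta_x^2$.

It suffices to bound the sum $z'=\sum_i\varphi_iv_i$ of the remaining nonzero terms. These satisfy $\|\Pi v_i\|\le2\|v_i\|$. Put

$$N=\frac{OPT}{k^2}+\sum_i|\varphi_i|\,\|v_i\|^2\le\frac{OPT}{k^2}+5\sum_x|\varphi_x|\,\|x-b\|^2 .$$

With probability $p_i=|\varphi_i|\,\|v_i\|^2/N$, draw $v_i$ and output $\varphi_iv_i/p_i$. With the remaining probability, draw and output $0\in U$. The output has mean $z'$ and expected squared norm at most $2\nu N$.

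The drawn vector has density at most $2k^2$ with respect to $\pi$. Indeed, $e_x$ is drawn with probability at most $k^2\|e_x\|^2/OPT$, and every element of $U$ has $\pi$-mass at least $1/(2k^2)$. So $J$ independent draws form a bad tuple with probability at most $1/2$.

With probability at least $2/3$, the mean $\bar z$ of the $J$ outputs satisfies

$$\|\bar z-z'\|^2+\|\Pi(\bar z-z')\|^2\le30\nu N/J.$$

Some outcome satisfies this and is not bad. For that outcome $\|\bar z\|\le2\|\Pi\bar z\|$, and hence $\|z'\|\le2\|\Pi z'\|+3\sqrt{30\nu N/J}$. This proves (7).

*Step 3: moving the centers to $A$.* Let the partition be $\varepsilon$-regular for $\Pi P$. Let $a$ take the value $c_j$ on a class $Q_j$ of size $n_j>0$, and put $X=\operatorname{cost}(P,a)\ge OPT$. Let $b_j$ be the center in $A$ nearest to $c_j$, and let $a'$ assign $Q_j$ to $b_j$. For $x\in Q_j$ we have $\|c_j-b_j\|\le\|x-c_j\|+\|e_x\|$. Therefore

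$$\sum_jn_j\|c_j-b_j\|^2\le4X\qquad\text{and}\qquad\operatorname{cost}(P,a')\le9X.\tag{8}$$

Let $f_j(x)$ be the fraction of the group of $x$ that lies in $Q_j$, and let $\varphi^j_x=\mathbf 1[x\in Q_j]-f_j(x)$. These numbers sum to zero over $x$ and also over $j$. Put

$$z_j=\sum_x\varphi^j_x\,x=\sum_{x\in Q_j}(x-\mu(x)),\qquad K=\sum_{x,j}f_j(x)\|x-b_j\|^2 .$$

Then $\operatorname{err}(a)=\sum_j\langle z_j,c_j\rangle$, and expanding the squares gives

$$K-\operatorname{cost}(P,a')=2\operatorname{err}(a').\tag{9}$$

The same identity holds for $\Pi P$, the assignment $\Pi a'$ and the corresponding sum $\tilde K$. By (6) and (8), $\operatorname{cost}(\Pi P,\Pi a')$ is within $O(\varepsilon X)$ of $\operatorname{cost}(P,a')$. By regularity, $\tilde K$ is within $O(\varepsilon X)$ of $\operatorname{cost}(\Pi P,\Pi a')$. By (6) again, $|\tilde K-K|\le7\varepsilon K+3\varepsilon\,OPT$. It follows that $K=O(X)$, and then (9) gives

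$$|\operatorname{err}(a')|=O(\varepsilon X).$$

*Step 4: moving them back.* Let $\Sigma=\sum_j\|\Pi z_j\|^2/n_j$. Apply regularity of the projected partition to the assignment that sends $Q_j$ to $\Pi b_j+\Pi z_j/(2\varepsilon n_j)$. Its error is at least $\Sigma/(2\varepsilon)-O(\varepsilon X)$, and its cost is at most $O(X)+\Sigma/(2\varepsilon^2)$. Hence

$$\frac{\Sigma}{2\varepsilon}\le O(\varepsilon X)+\frac{\Sigma}{4\varepsilon},$$

so $\Sigma=O(\varepsilon^2X)$.

Now apply (7) to $\varphi^j$ and $b_j$, where $\nu\le2n_j$. Dividing by $n_j$ and summing over $j$ gives

$$\sum_j\frac{\|z_j\|^2}{n_j}=O\Big(\Sigma+\varepsilon^2\big(OPT+\operatorname{cost}(P,a')+K\big)+\sum_x\eta_x^2\Big)=O(\varepsilon^2X).$$

By Cauchy–Schwarz and (8),

$$|\operatorname{err}(a)-\operatorname{err}(a')|=\Big|\sum_j\langle z_j,c_j-b_j\rangle\Big|=O(\varepsilon X).\qquad∎$$

**Running Time.** RICO works in dimension $D=\min\{d,t\}$. Since $1/\varepsilon\le t\le(1+t/D)^D$, both $\kappa$ and $M$ are $F^{O(1)}$. This remains so if $\varepsilon$ is divided by a constant.

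Projecting a point takes $O(dt)$ operations. Every jump in line 7 of Algorithm 1 divides $s$ by $4$, and it either removes a positive counter or has $ws^2\ge T$. An insertion therefore makes $O(M+\log w)$ jumps, each taking $F^{O(1)}$ operations. Over the whole stream there are fewer than $n$ merges of $d$-dimensional CFs. There are $O(\log(n\Delta))$ phases, where $\Delta$ is the spread of the points in the working space. The total time is

$$O(nd\,\varepsilon^{-2}\log k)+F^{O(1)}\big(n+\log n\cdot\log(n\Delta)\big).$$

**Theorem 11.** *For all $k\ge2$, $d\ge1$ and $0<\varepsilon<1$, RICO is a one-pass merging algorithm that keeps at most*

$$F^{O(1)}\le k^{O(1/\varepsilon^2)}$$

*Clustering Features and stores $d\cdot F^{O(1)}$ numbers in total. It needs no bound on the length or the spread of the stream. For every stream, with probability at least $9/10$, its final partition is $\varepsilon$-regular and hence a $(k,\varepsilon)$-coreset.*

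*Proof.* Run RICO with $\varepsilon$ divided by a large constant. For $d\le t$, apply Theorem 9. For $d>t$ and $OPT>0$, apply Theorem 9 to $\Pi P$, and then Lemma 10 with the accuracy that Theorem 9 provides. If $OPT=0$, then $P$ has at most $k$ distinct points. Almost surely $\Pi$ keeps them distinct, and the summary is exact. ∎

**Corollary 12.** *With probability at least $9/10$, running any $\alpha$-approximation for weighted k-means on the centroids of RICO yields an $\alpha(1+\varepsilon)$-approximate clustering of the whole stream that splits no group.*

*Proof.* Let $C$ be the computed centers and let $C^*$ be optimal for $P$. Since $\Phi\ge0$, we have $\operatorname{cost}(\mathcal G,C)\le\alpha\operatorname{cost}(\mathcal G,C^*)\le\alpha(1+\varepsilon)OPT$. ∎

For $\alpha=1$ and $d\ge\tau$, Theorem 5(b) shows that this guarantee alone already requires $k^{\Omega(1/\varepsilon^2)}$ groups. Regularity covers all assignments, so the same summary also preserves k-means costs under capacity constraints or any other restriction on the assignment.

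**Remark.** Our bounds match up to the constant in the exponent, which we have not optimized. In fixed dimension, BICO has the better dependence on $k$ and $\varepsilon$, and it is deterministic. RICO has not been implemented. Theorem 5 does not rule out that fewer features yield good centers when the points are reassigned in a second pass.
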